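\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}{Result}
\newcommand{\op}[1]{\texttt{#1}}
\newcommand{\rem}{\mathrm{rem}}

\begin{document}
\title{Constant-Time Acquire-Retire in Near-Linear Space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The acquire-retire interface of Blelloch and Wei keeps a shared resource from being destructed while another process is using it. For $P$ processes, each protecting at most $c$ resources, they support it in expected constant time with $O(cP^2)$ space and $O(cP^2)$ delayed retires.

We reduce both quantities to $O(cP+P\log^3P)$, with expected constant time against the weak adaptive adversary. We also give a deterministic implementation with worst-case constant time in which both are $O((cP)^{1+\varepsilon})$, for any fixed $\varepsilon>0$. Handles may be arbitrary words and may be retired many times concurrently. We use only single-word read, write and CAS, on words of at least $3\log_2(cP)+O(1)$ bits. As in the original work, every retire must be accompanied by an eject.

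For deterministic implementations from these primitives, we show that constant time forces $\Omega(cP+P\log P)$ delayed retires. We also show that such implementations cannot be both precise and constant time, as Blelloch and Wei conjectured.
\end{abstract}

\section{Introduction}

A process that reads a pointer from a shared location and then follows it takes a risk. Between the two steps, another process may overwrite the location and destruct the object. The same \emph{read-destruct race} arises for file descriptors, reference counts, and any other resource that is named by a handle. Blelloch and Wei~\cite{BW20} isolate the problem in the \emph{acquire-retire} interface. A reader brackets its access with \op{acquire} and \op{release}. A writer passes the handle it overwrote to \op{retire}, and destructs only handles that it gets back from \op{eject}. A retire is \emph{delayed} until its handle is ejected.

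Their main result concerns $P$ processes that each protect at most $c$ handles. It gives $O(1)$ time for \op{acquire}, \op{release} and \op{retire}, and $O(1)$ expected time for \op{eject}, with $O(cP^2)$ space and $O(cP^2)$ delayed retires. Only $cP$ handles can be protected at once, so this is a factor of $P$ more than safety requires. The factor comes from private scanning. Each process reads all $cP$ announcements by itself, and collects $\Theta(cP)$ retires to pay for doing so.

In this paper the processes share one scan, and none of them waits for another. The next two results allow any number of resources and locations, arbitrary words as handles, and any number of concurrent retires of one handle. As in~\cite{BW20}, the bounds assume that a process calls \op{eject} between any two of its retires.

\begin{result}[Near-Linear Space]\label{res:rand}
For $P$ processes, each protecting at most $c$ handles, acquire-retire has a randomized implementation that is correct in every execution and uses:
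\begin{enumerate}
\item $O(1)$ worst-case time for \op{acquire}, \op{release} and \op{retire},
\item $O(1)$ expected time for \op{eject} against the weak adaptive adversary, and $O(\log(cP))$ time in the worst case,
\item $O(cP+P\log^3P)$ space and delayed retires in the worst case, and
\item single-word read, write and CAS, on words of at least $3\log_2(cP)+O(1)$ bits.
\end{enumerate}
\end{result}

Every implementation can be forced to delay $cP$ retires. Item 3 is therefore optimal when $c\ge\log^3P$, and within a factor $O(\log^3P)$ of optimal otherwise. Randomization can be removed at a small polynomial cost.

\begin{result}[Worst-Case Constant Time]\label{res:det}
For every fixed $\varepsilon>0$ and $P$ processes, each protecting at most $c$ handles, acquire-retire has a deterministic implementation that uses:
\begin{enumerate}
\item $O(1)$ worst-case time for all four operations,
\item $O((cP)^{1+\varepsilon})$ space and delayed retires, and
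\item single-word read, write and CAS, on words of at least $3\log_2(cP)+O(1)$ bits.
\end{enumerate}
\end{result}

For $c\le P^{O(1)}$, rescaling $\varepsilon$ turns item 2 into $O(cP^{1+\varepsilon})$. In this range Result~\ref{res:det} improves both the time guarantee and the space bound of~\cite{BW20}.

Our last result shows that deterministic constant time cannot reach $O(P)$ delayed retires. It also addresses \emph{precise} implementations, in which a retired handle is ejected as soon as its last reader releases it (see Section~\ref{sec:lower}). Blelloch and Wei conjectured that precision is incompatible with constant time. We prove this for deterministic implementations from read, write and CAS.

\begin{result}[Lower Bounds]\label{res:lower}
Consider a deterministic wait-free implementation of acquire-retire from read, write and CAS, with any amount of space and any word size.
\begin{enumerate}
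\item If \op{retire} and \op{eject} each take time at most $t$, then some execution in which retires and ejects alternate on each process has at least $\max\{cP,\ P\lfloor\log_3(cP)/(2t)\rfloor\}$ delayed retires.
\item If the implementation is precise, then a \op{release} and the following \op{eject} together take more than $\log_3P$ time in the worst case.
\end{enumerate}
\end{result}

\paragraph{Applications.}
The applications in~\cite{BW20} use acquire-retire only through its interface, so they inherit the new bounds under our assumptions. In protected-block memory reclamation, the $O(cP^2)$ space and delayed blocks become $O(cP+P\log^3P)$. For stacks and queues, reference counting, and copy-destruct, the $O(P^2)$ terms become $O(P\log^3P)$. Alternatively, Result~\ref{res:det} gives $O((cP)^{1+\varepsilon})$ and $O(P^{1+\varepsilon})$, respectively, and makes the overhead of protection worst-case constant.

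\paragraph{Model and Assumptions.}
There are $P\ge2$ asynchronous processes in a sequentially consistent shared memory. We write $N=cP$, and logarithms are base two unless marked. Time counts local and shared instructions, including multiplication and division. Space counts local and shared words. The parameters $P$ and $c$ are known, and we do not count the time to initialize the structure.

A word has $w\ge3\log N+O(1)$ bits. This is somewhat more than~\cite{BW20} requires, namely about $\log(cP^2)$ bits to address its own memory. The extra room holds bounded tags in our internal variables. We take no bits from handles, store nothing in the resources, and use no unbounded counters. A helper may read a location after the \op{acquire} that named it has returned. We assume that such a read is harmless even if the location has been deallocated. The atomic copy~\cite{BW19} used in~\cite{BW20} performs the same kind of read.

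The \emph{weak adaptive adversary} (as in~\cite{BHW26}) chooses the operations and the schedule knowing all past coin flips. It cannot intervene between a flip and the shared instruction that follows it. We number the ejects of an execution in the order of their first instructions, and the expected time bound applies to the $k$th eject for every fixed $k$. In fact, that eject takes $O(1)$ time with probability $1-O(N^{-\gamma})$, for any chosen constant $\gamma\ge1$.

\section{Acquire-Retire}\label{sec:ar}

We use the specification of~\cite{BW20}. Each process owns $c$ \emph{slots}, and releases a slot before using it again.

\begin{definition}[Acquire-Retire]\label{def:ar}
The interface has four linearizable operations.
\begin{itemize}
\item \op{acquire(ptr,i)} occupies slot $i$ and returns the handle stored in \op{*ptr}.
\item \op{release(i)} ends the acquire that occupies slot $i$.
\item \op{retire(h)} is called after an atomic update that overwrote $h$, and is paired with that update.
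\item \op{eject()} returns $\bot$ or a handle.
\end{itemize}
An acquire is \emph{linked} to the retire, if any, that is paired with the next update of the location it read. A retire is \emph{ripe} once all acquires linked to it have been released. The ejects that return handles must be matchable to distinct earlier retires of the same handles, each of which is ripe by the time of its eject.
\end{definition}

Multiplicities matter here. If $t$ slots protect $h$, then up to $t$ retires of $h$ must be held back. The others cannot all be held back, since there may be arbitrarily many.

\subsection{Related Work}

Hazard pointers~\cite{Mic04} and pass-the-buck~\cite{HLMM05} introduced announcement scanning, with a lock-free way to protect a pointer. Blelloch and Wei~\cite{BW20} made protection constant time and allowed repeated retires. Anderson, Blelloch and Wei~\cite{ABW21} developed this into a reference counting scheme with the same quadratic term. For buffers that the algorithm manages itself, worst-case constant time recycling was known with at least quadratic space~\cite{AGW14,BW19}.

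Pass-the-pointer~\cite{CRF21} keeps only $O(cP)$ objects unreclaimed, but a retire may scan all announcements. Wait-free eras~\cite{NR20} and Crystalline~\cite{NR21} are wait-free but not constant time. The precise version maintenance of Ben-David et al.~\cite{BBSW19} has $O(P)$-time releases. Bencivenga, Habashi and Woelfel~\cite{BHW26} recently removed the quadratic term from constant-time LL/SC, using randomization and fetch-and-add against the weak adaptive adversary. They recycle tags that the algorithm chooses, and do not reclaim handles supplied by a user.

Several of our tools are borrowed. Running a parallel program on unreliable processors by repeatedly completing a set of idempotent tasks goes back to~\cite{KS92,KPS90}. Our task allocator combines a tree of counts~\cite{KS92,ABGG12}, renaming networks~\cite{AACGZ11}, and double refreshing~\cite{ADT95}. We use handshakes in the style of Peterson~\cite{Pet83} and recycle tags through announcements as in~\cite{AM95}. The lower bounds adapt Jayanti's argument for the wakeup problem~\cite{Jay98}. Our contribution is to reduce acquire-retire to parallel multiset difference in a way that turns linear total work into constant time for each individual operation.

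\subsection{The Collector}

Let $m$ be the least power of two that is at least $2P\log P$. Given integers $\ell\ge\log m$ and $D\ge\log N$, to be chosen in Section~\ref{sec:diff}, set
\[
V=m\ell,\qquad B=VD,\qquad L=\lceil\log B\rceil,\qquad Q=2P+\lceil B/L\rceil .
\]
Our choices will satisfy $N\le B$ and $BL=O(N^{3/2})$. Hence $L=\Theta(\log N)=O(D)$, and any number of size $O(BL)$ fits in half a word.

The shared work is done by a \emph{collector}. This is a synchronous program for $V$ virtual processors, each with $O(1)$ registers, and a memory of $O(B)$ half-word cells. Concurrent writes to a cell are resolved arbitrarily, as on an arbitrary CRCW PRAM. A full word occupies $O(1)$ cells. Processors that compete to write a full word first elect a winner by writing their indices to one cell.

A processor may also draw a random half word, and may read, but not write, any word outside the collector. The real processes may read the collector's cells. The collector runs forever in \emph{phases} $0,1,2,\ldots$, each of $O(DL)$ steps. Section~\ref{sec:sim} proves the following lemma.

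\begin{lemma}\label{lem:sim}
The collector can be simulated in $O(B)$ space by a routine \op{work}, which each process may suspend and resume at will. The simulation adds $O(D)$ steps to each phase and has these properties.
\begin{enumerate}
\item The collector's steps occupy consecutive disjoint intervals of the execution. Each outside read and each write to a cell takes effect at one instant in the interval of its step.
\item During one step, the processes execute $O(V)$ instructions of \op{work} in total.
\item Against the weak adaptive adversary, each random value is uniform and independent of the past.
\item In $O(1)$ time a process can \emph{join} the current phase and learn its parity. A join fails only if a phase ends during it. In $O(1)$ time the process can test whether the phase it joined is over. In $O(L)$ time it can request a \emph{ticket} from that phase, and the request aborts only if the phase is over. If a phase receives at most $Q$ requests, its tickets are distinct numbers in $\{1,\ldots,Q\}$.
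\end{enumerate}
\end{lemma}

\subsection{Implementing Acquire and Release}

The atomic copy of~\cite{BW19} uses $\Theta(P^2)$ space, so we need a replacement. Since only the collector reads the announcements, a two-party handshake is enough (Figure~\ref{fig:slot}). The collector \emph{visits} each slot once per phase, executing the statements of \op{visit} in successive steps.

\begin{figure}[t]
\small
\begin{verbatim}
    // Per slot. The owner writes src, own, req (initially idle).
    // The collector writes seen, ack, help.
    acquire(ptr, i) {
 1    src = ptr;
 2    s = seen;  a = ack;  r = an element of {0,1,2} other than s and a;
 3    req = r;
 4    v = *ptr;
 5    own = v;
 6    if (ack == r) v = help;
 7    return v; }
    release(i) { req = idle; }

    visit(slot) {
 8    q = req;  if (q == idle) return;
 9    if (q != ack) {
10      seen = q;
11      if (req == q) { help = *src;  ack = q; } }
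12    report own and help; }
\end{verbatim}
\caption{Acquire and release, and the collector's side of the handshake.}\label{fig:slot}
\end{figure}

\begin{lemma}\label{lem:slot}
An acquire that returns $h$ can be linearized at a read of \op{*ptr}, within its interval, that yields $h$. Every visit to its slot that begins after this point and ends before the release reports $h$.
\end{lemma}

\begin{proof}
Suppose some visit writes $r$ to \op{ack} after line 2 reads \op{ack} and before the release. Let $W$ be the first such visit. The variable \op{seen} equals $r$ from line 10 of $W$ until $W$ writes \op{ack}. The owner read $\op{seen}\ne r$ before that write, so it did so before line 10 of $W$. From that read until line 3, \op{req} is idle. Since $W$ found $\op{req}=r$ on line 11, it did so after line 3. Thus $W$ reads $\op{src}=\op{ptr}$ and then reads \op{*ptr}, both after line 3. Until the release, later visits find $q=r=\op{ack}$ and write nothing. So once $W$ has set \op{ack}, both \op{ack} and \op{help} stay fixed until the release.

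If line 6 finds $\op{ack}=r$, then $W$ exists and read \op{*ptr} between lines 3 and 6. We linearize at that read. The acquire returns its result, and later visits report it as \op{help}.

Otherwise we linearize at line 4. A visit that begins after line 4 and ends before the release always reads $\op{req}=r$, so $\op{ack}=r$ when it reaches line 12. Since \op{ack} then keeps this value until the release, line 6 has already been executed. Hence line 5 has been too, and the visit reports $h$ as \op{own}.
\end{proof}

\subsection{Implementing Retire and Eject}

An \emph{item} is a handle or a dummy, distinguished by a separate flag. Each eject hands one item to the collector and takes one back, returning $\bot$ if it takes a dummy.

The exchange happens at a \emph{port}. A port has an item \op{in} and a bit \op{used}, written by processes. It also has an item \op{out} and a bit \op{done}, written by the collector. The port is \emph{ready} if $\op{used}=\op{done}$, and \emph{spent} otherwise. A \emph{buffer} is an array of $L$ ports. There are $2Q+2P$ \emph{pool} buffers, and each process has two \emph{private} buffers. The number of ports is $O(QL)=O(B)$. The collector also keeps a \emph{reserve} of exactly $2N$ items. Initially all ports are ready and all items are dummies.

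A process uses up one buffer in each \emph{period} of $L$ consecutive ejects. During the same period it searches for its next buffer (Figure~\ref{fig:eject}). It starts with private buffer 0, with $b=1$, and with \op{search(1)}. The \emph{directory} $\op{Dir}[\varphi\bmod2]$ lists $Q$ distinct pool buffers for use in phase $\varphi$; the first directory is arbitrary. A search takes $O(L)$ instructions, so it finishes within its period if the constant $\kappa$ is large enough.

\begin{figure}[t]
\small
\begin{verbatim}
    swap(port, x) {
      y = port.out;  port.in = x;  port.used = 1 - port.used;  return y; }

    retire(h) { pending = h; }           // pending is a local item

    eject() {
      run work() for (hurry ? kappa*L : kappa) instructions;
      run the search for kappa instructions, unless it has finished;
      y = swap(next port of the current buffer, pending);  pending = dummy;
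      if (that was the last port) {
        switch to the buffer found by the search;
        b = 1 - b;  start search(b); }
      return y; }

    search(b) {                          // code for process p
      repeat twice {    // a failed join or an abort ends the iteration
        if (not joined to the current phase) join it;
        j = a ticket from the joined phase;
        x = Dir[parity of the joined phase][j];
        Held[p][b] = x;
        if (the joined phase is not over) return x; }
      return private buffer b of p; }
\end{verbatim}
\caption{Retire and eject. The flag \op{hurry} is a cell of the collector, initially false.}\label{fig:eject}
\end{figure}

In phase $\varphi$ the collector does the following, in order.
\begin{enumerate}
\item \emph{Directory.} Read all $2P$ entries of \op{Held}. Choose $Q$ pool buffers that appear neither there nor in the directory of phase $\varphi$. Write them as the directory of phase $\varphi+1$.
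\item \emph{Collect.} Read \op{used} at every port. At each port found spent, then read \op{in}. Let $R$ consist of these items and the reserve.
\item \emph{Scan.} Visit every slot. Let $A$ be the list of at most $2N$ reported handles.
\item \emph{Match.} For each handle $h$ that occurs $s$ times in $R$ and $t$ times in $A$, mark $\min\{s,t\}$ of its items in $R$.
\item \emph{Refill.} Keep exactly $2N$ items of $R$, including all marked ones, as the new reserve. Write the others to the \op{out} fields of the collected ports, one each. Then flip the \op{done} bits of those ports.
\end{enumerate}
Using prefix sums, everything except Match takes $O(B/V+\log B)=O(D)$ steps. A \emph{matcher} is a collector routine that always performs Match correctly, in $O(D)$ steps unless it \emph{fails}. When it fails, it sets \op{hurry}, takes $O(DL)$ further steps to finish, and then clears \op{hurry}.

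\begin{lemma}\label{lem:count}
For a large enough constant $\kappa$, at most $B$ ejects lie entirely within any one phase, and each phase receives at most $Q$ ticket requests.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sim}, a phase contains $O(BL)$ instructions of \op{work}, of which $O(B)$ are executed while \op{hurry} is false. The hidden constants do not depend on $\kappa$. Consider the ejects that lie within the phase. Those that read \op{hurry} as true number $O(B/\kappa)$. So do those during which it stays false. Every other one is pending when \op{hurry} is set, so there are at most $P$ of them. As $P\le B/2$, the total is at most $B$ for large $\kappa$.

A search requests at most one ticket from each phase. All but two of the periods of a process that overlap a phase lie entirely within it. The number of requests is therefore at most $B/L+2P\le Q$.
\end{proof}

\begin{lemma}\label{lem:port}
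Every swap begins at a ready port, and no two swaps at the same port overlap.
\end{lemma}

\begin{proof}
We use induction on time. While the claim holds, the collector never makes a ready port spent. Moreover, a port that no swap touches from the start of Collect to the end of a phase is ready at the end of that phase.

Suppose a search returns a private buffer. Each of its two iterations contained the end of a phase, so a whole phase elapsed during the search. Because $b$ alternates, the process finished its previous use of this buffer before the search began. All its ports are therefore ready, and no other process uses them.

Say that $p$ \emph{holds} a pool buffer $x$ from the successful final test of a search that returns $x$ until $p$ finishes its swaps on $x$. Throughout this time an entry of $\op{Held}[p]$ equals $x$. If the test is made in phase $\psi$, then $x$ is in the directory of $\psi$, since that directory does not change during $\psi$.

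Let $x$ be in the directory of phase $\varphi+1$. We claim that nobody holds $x$ between the start of Collect in phase $\varphi$ and the end of that phase. A holder whose test was in phase $\varphi$ would put $x$ in the directory of $\varphi$. A holder whose test was earlier would have $x$ in \op{Held} while the collector read that array. Either way $x$ would not have been chosen.

So when phase $\varphi+1$ begins, $x$ is not held and all its ports are ready. The same is true of every buffer in phase 0. Tickets are distinct by Lemma~\ref{lem:count}, so at most one search obtains $x$ during the phase. Its process then swaps once at each port.
\end{proof}

\begin{theorem}\label{thm:reduce}
Given a matcher, Figures~\ref{fig:slot} and~\ref{fig:eject} implement acquire-retire with $O(B)$ space and $O(B)$ delayed retires. An eject that reads \op{hurry} as true takes $O(L)$ time. Every other operation takes $O(1)$ time.
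\end{theorem}

\begin{proof}
The time and space bounds follow from the code and Lemma~\ref{lem:sim}. By Lemma~\ref{lem:port}, \op{out} does not change while a process reads it, and \op{in} does not change while the collector reads it. Hence each item passed to a swap is collected at most once and stays in \op{in} until it is collected. Each item placed in \op{out} is taken at most once and stays there until it is taken. No item is lost or duplicated. Each port accounts for one item, the reserve for $2N$, and each process for $O(1)$. So $O(B)$ retires are delayed.

We linearize acquires by Lemma~\ref{lem:slot}, releases and retires at their writes, and ejects at their returns. For the analysis, label each non-dummy item with the retire that created it. We will permute labels among items with equal handles so that every item written to an \op{out} field has a ripe label.

Fix a phase and a handle $h$, and consider a label of an $h$-item in $R$ that is not ripe at the end of Scan. Some acquire linked to it is still unreleased. That acquire returns $h$. It is linearized before the update paired with the label, hence before the retire, hence before Scan began. By Lemma~\ref{lem:slot}, its slot reports $h$.

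An acquire is linked to at most one retire, so different unripe labels give different slots. Their number is thus at most the multiplicity of $h$ in $A$. It is also at most the multiplicity of $h$ in $R$. We can therefore move all unripe labels to marked items, which stay in the reserve.

All acquires linked to a retire precede it, so a ripe label stays ripe. Matching each eject to the label of the item it returns satisfies Definition~\ref{def:ar}.
\end{proof}

\section{Multiset Difference}\label{sec:diff}

It remains to supply matchers. Their input is the list consisting of $A$ followed by the non-dummy items of $R$. It has $O(B)$ entries. If entries with equal handles are made contiguous, then segmented prefix sums finish Match in $O(D)$ steps. They count the entries of $A$ in each group and number the items of $R$. We will use Cole's merge sort~\cite{Cole88}, which sorts $n$ keys in $O(\log n)$ steps with $n$ processors and $O(n)$ space.

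\subsection{A Randomized Matcher}

We use two results of Bast and Hagerup for the randomized CRCW PRAM. Each takes $O(\log^*n)$ steps, $O(n/\log^*n)$ processors and $O(n)$ space, and succeeds with probability at least $1-n^{-\Omega(1)}$.
\begin{itemize}
\item \emph{Hashing}~\cite{BH91}. Given a multiset of $n$ word-sized integers, construct a function with range $\{1,\ldots,O(n)\}$ that is injective on its distinct elements and can be evaluated in $O(1)$ time.
\item \emph{Semisorting}~\cite{BH95}. Given $n$ integers in $\{1,\ldots,n\}$, store their indices in an array of size $O(n)$ so that indices of equal integers are separated only by each other and by empty cells.
\end{itemize}

\paragraph{Proof of Result~\ref{res:rand}.}
Take $D=\lceil\log N\rceil$ and $\ell=\max\{\log m,\lceil N/(mD)\rceil\}$. Then $B\ge N$ and
\[
B=O(N+P\log^2P\log N)=O(cP+P\log^3P).
\]
For the last equality, note that $\log N\le2\log P$ if $c\le P$, and $\log^2P\log N=O(\log^3c)=O(c)$ otherwise.

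Pad the list to length $n=\Theta(B)$. A \emph{trial} hashes the handles, semisorts the hash values, and removes the empty cells. The two algorithms are cut off at their time and space bounds. They use $O(n)$ random integers. Each can be produced from $O(1)$ random half words with statistical error at most $n^{-2}$. On $V$ processors a trial takes $O(n/V+\log n)=O(D)$ steps.

We check the outcome in $O(D)$ more steps.
\begin{itemize}
\item The output must be a permutation of the input. We check its length and range. Each position then writes its index to a cell addressed by its entry, and must read the same index back.
\item Each hash value must form a single run. The first position of each run performs the same test on a cell addressed by its hash value.
\item Neighbors within a run must have equal handles.
\end{itemize}
If all checks pass, equal handles are contiguous. The matcher makes a constant number of trials. If none passes, it fails and sorts the list with Cole's algorithm in $O((n/V)\log n)=O(DL)$ steps.

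The input is fixed before any coins of the phase are drawn. By Lemma~\ref{lem:sim}(3), with enough trials a phase fails with probability $O(N^{-\gamma-2})$, conditioned on any history up to its start.

Theorem~\ref{thm:reduce} now gives everything except the expected time. Fix $k$, and regard the read of \op{hurry} as the first instruction of an eject. Call a phase a \emph{candidate} if the number of ejects started before it lies in $[k-B-P,\,k)$. By Lemma~\ref{lem:count}, at most $B+P$ ejects start in one phase. So if the $k$th eject reads \op{hurry} as true, it does so in a candidate phase that fails.

Between the starts of the first and last candidates, at most $B+2P$ ejects take steps. Each runs $O(L)$ instructions of \op{work}, and every phase needs at least one such instruction. Hence there are $O(BL)=O(N^2)$ candidates. Whether a phase is a candidate is known when it starts, so a union bound applies. The $k$th eject reads \op{hurry} as true with probability $O(N^{-\gamma})$, and its expected time is $O(1+LN^{-\gamma})=O(1)$. \qed

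\subsection{A Deterministic Matcher}

\paragraph{Proof of Result~\ref{res:det}.}
We may assume $\varepsilon\le1/2$. Take
\[
z=\lceil N^{\varepsilon/4}\rceil,\qquad D=z^3\lceil\log N\rceil,\qquad \ell=\max\{\log m,\lceil N/m\rceil\}.
\]
Then $V\ge N$ and $B=O(N^{1+3\varepsilon/4}\log^3N)=O(N^{1+\varepsilon})$. Also $BL=O(N^{3/2})$. We give a matcher that never fails.

We first construct a \emph{signature} function on words. A signature has $O(1)$ digits, each of size $O(z^3)$, and is computable in $O(1)$ time. Distinct handles of $A$ must get distinct signatures. Sort $A$ and let $S$ be its set of distinct handles. There are two cases.

\emph{Case $w\le z$.} We use residues modulo primes, as in~\cite{FKS84}. The first $z^2$ primes have size $O(z^3)$. Two distinct words are congruent modulo fewer than $w\le z$ of them. So for any nonempty set of pairs of distinct words, one of these primes separates all but a $1/z$ fraction of the pairs.

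Choose primes greedily, each time minimizing the number of pairs in $S$ that agree on all residues so far. There are fewer than $2N^2$ pairs, so none remain after $O(1/\varepsilon)$ choices. The signature is the tuple of residues. We evaluate a candidate prime by sorting the tuples of $S$, so the construction takes $O(z^2\log N)=O(D)$ steps.

\emph{Case $w>z$.} A fusion node~\cite{FW93} stores $b=O(w^{1/6})$ words, is built in $O(b^4)$ time and space, and returns the rank of any word among them in $O(1)$ time. Build a balanced search tree on $S$ from nodes with $b=\max\{2,\lfloor z^{1/6}\rfloor\}$. Its height is $O(1/\varepsilon)$. The keys of each node are at known positions of the sorted array, so all nodes can be built in parallel in $O(z)$ steps and $O(Nz)$ space. The signature of a word is its rank in $S$, written in base $z$.

Now stably radix sort the whole list by signature. In each of the $O(1)$ passes, a processor counts the digits of $O(D)$ consecutive entries in $O(z^3)$ counters of its own. A prefix sum over all $O(Vz^3)=O(B)$ counters then gives the destinations. This takes $O(D)$ steps.

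Consider a run of equal signatures. If it has no entry of $A$, none of its handles occurs in $A$. Otherwise it begins with its entries of $A$, which all have the same handle $h$. Any other handle in the run does not occur in $A$. Segmented prefix sums count the entries of $A$ and number the items of $R$ equal to $h$. This completes Match in $O(D)$ steps, and Theorem~\ref{thm:reduce} gives the result. \qed

\section{Simulating the Collector}\label{sec:sim}

We now prove Lemma~\ref{lem:sim}. Each step of the collector is carried out in two \emph{rounds}. A shared word \op{Clock} holds the current round as a pair $(\varphi,i)$, consisting of the phase number and an index within the phase. Until Section~\ref{sec:bounded} we let $\varphi$ be unbounded.

\subsection{Stamped Cells}

An \emph{epoch} is a round or a phase. A round is named by its pair, and phase $\varphi$ is named $(\varphi,0)$. A process joins an epoch $e$ by reading \op{Clock}, and reads it again to test whether $e$ is over. The routine \op{work} joins rounds and \op{search} joins phases. These two activities keep separate local state. Each stays joined until it finds that its epoch is over.

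A \emph{stamped cell} is a word that holds the name of an epoch and a half-word value. All stamps are initially $(-1,0)$. \emph{Data cells} hold the state of the collector and are stamped with rounds. \emph{Scratch cells} hold temporary values; some are stamped with rounds and the others with phases. The top of Figure~\ref{fig:work} gives the operations on stamped cells. Data cells are changed only by \op{put}. Scratch cells are accessed only through \op{get}, \op{raise} and \op{offer}.

\begin{figure}[t]
\small
\begin{verbatim}
    load(X)   { x = X;  if (e is over) abort;  return x; }
    put(X, v) { repeat twice { x = load(X);
                               if (x.stamp != e) CAS(X, x, (e,v)); }
                return load(X).value; }
    get(X)    { return put(X, 0); }
    raise(X, a, b) { return CAS(X, (e,a), (e,b)); } // get(X) gave a; a < b
    offer(X, v) { if (get(X) == 0) raise(X, 0, v+1);  return get(X) - 1; }

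    work() { forever { join the current round e, retrying on failure;
                       repeat attempt() until it aborts; } }
    attempt() {
      j = a ticket from round e;
      if (j <= J) {
        (s, k) = the stage and rank of j;  v = root;
        while (v is not a leaf) {
          f = offer(F[s][v], rem(left(v)));
          if (k <= f) v = left(v);  else { k = k - f;  v = right(v); } }
        run the task of v;
        if (get(C[v]) == 0) raise(C[v], 0, 1);
        for (each proper ancestor u of v, from the bottom up)
          repeat twice {                                    // refresh u
            a = get(C[u]);  b = get(C[left(u)]) + get(C[right(u)]);
            if (a < b) raise(C[u], a, b); } }
      if (get(C[root]) == m) { CAS(Clock, e, successor of e);  abort; } }
\end{verbatim}
\caption{Stamped cells and the routine \op{work}. Here $e$ is the epoch that has been joined.}\label{fig:work}
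\end{figure}

\begin{lemma}\label{lem:cell}
If \op{put} returns, its last load saw stamp $e$. During an epoch, each of its scratch cells behaves as a register that starts at $0$, with \op{get} as read and \op{raise} as CAS. Processes in earlier epochs do not affect this register.
\end{lemma}

\begin{proof}
Every successful CAS increases the pair in the cell lexicographically, so no pair recurs. Suppose both CAS instructions of a \op{put} fail. Since the first failed, the pair $x$ seen by the second load was stored after $e$ began. The process that replaced $x$ had obtained it from a load. That load checked, after $x$ was stored, that its own epoch was not over. This epoch is therefore $e$ or later. In every case the stamp is now at least $e$, so the last load sees $e$ or aborts.

Define the value of a scratch cell during $e$ to be the stored value if the stamp is $e$, and $0$ otherwise. A process in an earlier epoch can only replace a pair with an old stamp by another such pair. A \op{get} does not change the value, and leaves stamp $e$ in place for the rest of the epoch. After it, \op{raise} is a CAS on the value.
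\end{proof}

In particular, all calls to \op{offer} on one cell in one epoch return the same value, which one of them proposed.

\subsection{Tickets}

We issue tickets with a renaming network~\cite{AACGZ11}. To serve up to $n$ requests per epoch, take a sorting network with $P+n$ wires and depth $O(\log(P+n))$~\cite{AKS83}. Each comparator has a scratch cell. The first request of process $p$ in an epoch enters on wire $p$. Each later one enters on wire $P+j$, where $j$ is the previous ticket of $p$.

At a comparator, a request takes the lower-numbered output if it changes the cell from $0$ to $1$, and the other output otherwise. Its ticket is the number of its final wire. Before returning, it aborts if the epoch is over. A request takes $O(\log(P+n))$ time, and the cells and wiring take $O((P+n)\log(P+n))$ space.

\begin{lemma}\label{lem:ticket}
The tickets of an epoch are distinct. When ticket $j$ is returned, at least $j$ requests have started.
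\end{lemma}

\begin{proof}
Inductively, requests enter on distinct wires. A comparator sends two requests to different outputs, so their tickets are distinct too. Suppose $k$ requests have started when $j$ is returned. Let them all finish, with no new ones. Mark a wire segment $0$ if a request traversed it, and $1$ otherwise. Every comparator sorts its two marks, so exactly the outputs $1,\ldots,k$ are marked $0$. Hence $j\le k$.
\end{proof}

Phases use such a network with $n=Q$. It takes $O(L)$ time per request and $O(QL)=O(B)$ space. Rounds use a second network, described next.

\subsection{Completing a Round}

Divide the $V$ virtual processors into $m$ \emph{tasks} of $\ell$ processors each. A task takes $O(\ell)$ instructions to run, and may be run by several processes. The tasks are the leaves of a complete binary tree.

Each node $v$ has a scratch cell $C[v]$ that counts tasks below $v$ known to be finished. Let $\rem(v)$ be the number of leaves below $v$ minus $C[v]$. Counts only increase, and a count never exceeds the sum of the counts of the children. So $\rem(v)$ never increases, and
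\begin{equation}\label{eq:rem}
\rem(\mathrm{left}(v))+\rem(\mathrm{right}(v))\le\rem(v).
\end{equation}

Let $\hat P$ be the least power of two that is at least $2P$, and let $u_s=m/2^s$. The tickets of a round are divided into consecutive \emph{stages} $s=0,\ldots,\log m$. Stage $s$ has $\max\{u_s,\hat P\}$ tickets, which receive the \emph{ranks} $1,\ldots,u_s$ cyclically. Each rank thus occurs at least $2P/u_s$ times. The stages contain
\[
J\le2m+\hat P(\log m+1)=O(m)
\]
tickets in all. Larger tickets belong to stage $\log m+1$. The network for rounds has $n=J+P$.

An \op{attempt} (Figure~\ref{fig:work}) uses its rank to descend to a leaf. The scratch cells $F[s][v]$ freeze the routing decisions of stage $s$, so attempts with the same stage and rank follow the same path.

\begin{lemma}\label{lem:round}
A round ends only after all its tasks have been run. The processes execute $O(V)$ instructions of \op{work} during it.
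\end{lemma}

\begin{proof}
A round ends only when $C[\mathrm{root}]=m$, which implies the first claim. For the second, we show by induction on $s$ that $\rem(\mathrm{root})\le u_s$ whenever a ticket of stage $s$ or later has been returned. This is trivial for $s=0$. Assume it for some $s\le\log m$, and consider the attempts of stage $s$.

Once all proper ancestors of $v$ are frozen, let $K(v)$ be the set of ranks routed to $v$. On arrival at $v$, these ranks have been reduced to $1,\ldots,|K(v)|$. We first claim that from then on
\begin{equation}\label{eq:cap}
\rem(v)\le|K(v)|.
\end{equation}
At the root this holds from the first ticket of the stage, by assumption. Suppose it holds at $v$, and $F[s][v]$ is frozen at $f$. The proposer of $f$ had reached $v$ when it read $\rem(\mathrm{left}(v))=f$. At that moment $f+\rem(\mathrm{right}(v))\le|K(v)|$ by \eqref{eq:rem} and \eqref{eq:cap}. The children receive $f$ and $|K(v)|-f$ ranks, so \eqref{eq:cap} holds for both.

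Say that a rank has \emph{passed} $v$ if an attempt with that rank has finished updating $C[v]$. For an internal node this means both refreshes. Let $X(v)\subseteq K(v)$ be the set of ranks that have passed $v$. We next claim that
\begin{equation}\label{eq:pass}
\rem(v)\le|K(v)|-|X(v)|.
\end{equation}
If $X(v)$ is empty, this is \eqref{eq:cap}. If not and $v$ is a leaf, then $\rem(v)=0$. Otherwise, choose one witnessing attempt for each rank in $X(v)$. Let $\alpha$ be the one that began refreshing $v$ last, at time $\tau$. By time $\tau$, each rank in $X(v)$ has passed a child of $v$. By induction on height, the values of $\rem$ at the children sum to at most $|K(v)|-|X(v)|$ from $\tau$ on.

It suffices to show that when $\alpha$ finishes with $v$, the count $C[v]$ is at least the sum of the children's counts at time $\tau$. This is clear unless both its calls to \op{raise} fail. In that case the value read by its second refresh was stored after $\tau$. The process that replaced this value read it after $\tau$, and read the children later still. So that process stored a large enough sum. This proves \eqref{eq:pass}.

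Now suppose a ticket beyond stage $s$ is returned when $k$ requests have started. By Lemma~\ref{lem:ticket}, all tickets of stage $s$ lie in $\{1,\ldots,k\}$. At least $k-P$ attempts have finished, and their tickets are distinct members of this set. So at most $P$ tickets of stage $s$ do not belong to finished attempts. Hence at most $P/(2P/u_s)=u_s/2$ ranks have not passed the root. By \eqref{eq:pass}, $\rem(\mathrm{root})\le u_{s+1}$, which completes the induction.

A process that receives a ticket above $J$ therefore finds $\rem(\mathrm{root})\le1/2$, that is, $C[\mathrm{root}]=m$. It ends the round unless another process already has. So the round has at most $J+P$ attempts, each of $O(\log m+\ell)=O(\ell)$ instructions. Each process spends another $O(\ell)$ instructions leaving an earlier round and joining this one. The total is $O(m\ell)=O(V)$.
\end{proof}

\paragraph{Running a task.}
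We separate reading from writing in the usual way~\cite{KPS90}. Each virtual processor has its registers and a \emph{staging record} in data cells. Tasks read data cells with \op{load} and write them with \op{put}.

In the first round of a step, a task executes the instruction of each of its processors. It computes their new registers and pending writes, and stores these in the staging records. Different attempts may get different results from outside reads, so they must agree on one. The attempt with ticket $j$ first stores its $O(\ell)$ results in a scratch area reserved for $j$. It then offers $j$ to a scratch cell of the task. Finally it copies the area of the winning ticket into the staging records. The winner made its outside reads during this round.

In the second round, a task copies the staging records to the registers and performs the pending writes. A random value is written by a \op{put} that draws a fresh value immediately before each CAS. The routine is never suspended between the draw and the CAS. Whether that CAS succeeds does not depend on the value drawn. Against the weak adaptive adversary, the stored value is therefore uniform and independent of the past.

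In each round, the data cells read by tasks are disjoint from those written. The set of cells written depends only on the state at the start of the round. By Lemmas~\ref{lem:cell} and~\ref{lem:round}, all of them receive the round's stamp before it ends. A delayed CAS on one of them expects an older stamp, and so fails. Within the round, the first successful CAS on a cell decides its value. This is exactly one step of the collector. Once all tasks are finished, the successor of the round is determined by a data cell that records whether the phase is complete.

\subsection{Bounded Stamps}\label{sec:bounded}

We replace each phase number $\varphi$ by a \emph{color} $\chi(\varphi)\in\{1,\ldots,8P+6\}$ of the same parity. A phase has $O(DL)$ rounds, so there are $O(PDL)=O(BL)$ possible stamps. A stamp thus fits in half a word.

Each of the two activities of a process gets two announcement registers. To join, it reads \op{Clock}, writes the color to its first register, and reads \op{Clock} again. If the two readings name the epoch identically, it joins the epoch that is current at the second reading. Otherwise the join fails, and an epoch ended during it. In \op{load}, it writes the color of the stamp it read to its second register before testing whether $e$ is over.

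We add two jobs to every phase $\varphi$. Together they take $O(D)$ steps.
\begin{itemize}
\item The collector reads the $4P$ registers. It chooses $\chi(\varphi+1)$ of the right parity, different from all colors it read and from $\chi(\varphi-1)$. The colors $\chi(-1)$ and $\chi(0)$ are fixed initially.
\item The collector refreshes every stamp. It rewrites each cell of its memory with its own value; its registers and staging records are rewritten in every step anyway. For each scratch cell, one virtual processor executes an instruction that the task implements by \op{get}, using the current round or phase as appropriate. No value changes.
\end{itemize}

\begin{lemma}\label{lem:color}
With colors, every comparison of stamps or clock values made by a joined activity has the same outcome as with phase numbers.
\end{lemma}

\begin{proof}
We use induction on the execution, tracking the true phase numbers in the analysis. Stamps never decrease, and each is refreshed in every phase. So during phase $\varphi$ every stamp in memory belongs to phase $\varphi-1$ or $\varphi$.

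Let $\psi\in\{\varphi-1,\varphi\}$, and suppose an announcement register holds $\chi(\psi)$ from some instant of phase $\varphi$ until time $\tau$. Then no phase after $\psi$ that has begun by time $\tau$ has color $\chi(\psi)$. Indeed, phases $\psi+1$ and $\psi+2$ avoid it by parity and by the choice rule. Any later phase is at least $\varphi+2$, so its color was chosen after the collector read the register in phase $\varphi+1$ or later.

There are three kinds of comparison. The first compares the joined epoch $e$ with \op{Clock}, or with the stamp of a cell in \op{raise}. The other operand is $e$ or later, and the first register protects the color of $e$. The second compares $e$ with the stamp returned by \op{load}. That stamp is from the phase of $e$ or the one before, and these have different colors. The third is the CAS in \op{put}. Its expected stamp was announced in the second register before a successful test in the phase of $e$. The current stamp of the cell is the same or later. In all three cases, equal colors imply equal phases.
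\end{proof}

\paragraph{Proof of Lemma~\ref{lem:sim}.}
By Lemma~\ref{lem:color}, the analysis with unbounded phase numbers applies. Properties 1 and 3 were shown in the description of tasks. Property 2 is Lemma~\ref{lem:round}. Property 4 follows from Lemma~\ref{lem:ticket} and the join procedure.

The network for rounds, the cells $C$ and $F$, and the ticket areas take $O(m\log m+J\ell)=O(V)$ words. The network for phases and the data cells take $O(B)$ words. All stored counts, tickets and indices fit in half a word. \qed

\section{Lower Bounds}\label{sec:lower}

Both bounds rest on the fact that information spreads slowly through read, write and CAS. The following lemma is a version of Jayanti's argument~\cite{Jay98}. In a \emph{wave}, every process that has not finished its program executes one instruction.

\begin{lemma}\label{lem:wave}
Fix a configuration and a deterministic program for each process. There is a schedule of $r$ waves with the following property. Each of its instructions also occurs in an execution of fewer than $3^r$ instructions from the same configuration. In that execution, every process runs a prefix of its original instructions and gets the same responses.
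\end{lemma}

\begin{proof}
In each wave, order the instructions on a word as follows. First come the reads and the CAS instructions that would not change its current value. Next come the other CAS instructions, of which the first changes the word and the rest fail. The writes come last.

Call an instruction a \emph{modifier} if it is a write or a CAS that changes its word. An instruction \emph{depends} on the previous instruction of its process. A read or CAS also depends on the last earlier modifier of its word, if there is one. Take a set of instructions that is closed under dependence, and run it in the original order. By induction, each read or CAS sees the same last modifier, and so gets the same response.

Let $f(i)$ be the largest size of the closure of an instruction in the first $i$ waves, with $f(0)=0$. An instruction of wave $i$ depends on at most one instruction of the same wave. That one is a successful CAS, which depends only on earlier waves. So $f(i)\le2+3f(i-1)$, and $f(r)\le3^r-1$.
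\end{proof}

The notion of precision comes from Ben-David et al.~\cite{BBSW19}. We need only the following special case of it. Suppose an execution has a single retire, of a handle $h$. Suppose all acquires have been released, and the retire and each release have been followed by a completed eject on the same process. Then a precise implementation has ejected $h$.

\paragraph{Proof of Result~\ref{res:lower}.}
For item 1, let $r=\lfloor\log_3N\rfloor$, and store the same handle $h$ in $N+Pr$ locations. The processes fill all $N$ slots by acquiring from $N$ different locations, and never release them. Call these locations \emph{protected}. All $N+Pr$ locations are then overwritten, with no call to the interface in between. The state of the implementation does not depend on which process overwrote which location.

Suppose first that each process overwrote its own $c$ protected locations. It now retires $h$ once for each of them, with an eject after each retire. No retire is ripe, so $N$ retires are delayed. This argument applies to randomized implementations as well.

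Suppose instead that each process overwrote at least $r$ locations. It now repeats \op{retire(h)} and \op{eject()} up to $r$ times. Run the $r$ waves of Lemma~\ref{lem:wave}, and assume that some eject returns $h$. Then it also returns $h$ in an execution with fewer than $3^r\le N$ further instructions, and thus with fewer than $N$ retires. Reassign the earlier updates so that these retires are paired with updates of distinct protected locations. The implementation behaves identically, but none of the retires is ripe. This contradicts Definition~\ref{def:ar}.

So all ejects completed in the $r$ waves return $\bot$. Each process completes at least $\lfloor r/(2t)\rfloor$ retires in these waves, and all of them are delayed.

For item 2, let all processes acquire $h$ from one location. One process overwrites the location, retires $h$, and calls \op{eject}, which must return $\bot$. Now let every process call \op{release} and then \op{eject}. Suppose this always takes at most $r$ instructions, where $3^r\le P$. All processes finish within $r$ waves, and by precision one of the ejects returns $h$. By Lemma~\ref{lem:wave}, it also returns $h$ in an execution with fewer than $P$ further instructions. In that execution some process has not begun its release, so the retire is not ripe. This is again a contradiction. \qed

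\section{Conclusion}

Sharing the scan brings the cost of constant-time acquire-retire from quadratic to near-linear in the number of processes. By Theorem~\ref{thm:reduce}, a linear-work parallel multiset difference of smaller depth would improve the deterministic bound further.

Two gaps remain. For constant $c$, the number of delayed retires needed for deterministic constant time lies between $\Omega(P\log P)$ and $O(P^{1+\varepsilon})$. With randomization against the weak adaptive adversary, it lies between $\Omega(P)$ and $O(P\log^3P)$. Like the main result of~\cite{BW20}, our results bound how many retires are delayed, and not how long a particular one waits. The constants are large, in part because of the sorting network, and we have not implemented the algorithms.

\end{document}
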